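\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\de}{\mathsf{de}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Data}{\mathsf{Data}}
\newcommand{\Cs}{\mathsf{C}^{*}}

\title{Optimal Sample Complexity for Bayesian Learning of\\ Causal Graphs from Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

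\begin{document}
\maketitle

\begin{abstract}
Observational data determine a causal graph only up to Markov equivalence, and the interventional samples needed to orient the remaining edges are expensive. \citet{zhou2024} track a posterior over the orientations of the edges cut by an intervention on $k$ variables. They prove that it concentrates with probability $1-\delta$ after order $\beta^2D^{-2}(kd+\ln(1/\delta))$ samples. Here $d$ is the maximum degree, $D$ is the smallest KL divergence between two candidates, and $\beta$ bounds their log-likelihood ratios. We show that, under the same assumptions and with a uniform prior, order $(2+\beta)D^{-1}(d+\ln(k/\delta))$ samples suffice. We prove a matching lower bound for all estimators when $D$ is below an explicit threshold. The upper bound rests on a packing inequality of Sauer--Shelah type for interventional distributions. We also give an algorithm that needs no bound on the likelihood ratios. Its sample size is within a factor $O(\log 2k)$ of optimal in terms of the Hellinger gap, and its running time is exponential only in the clique number, whereas enumerating the candidates can take time exponential in $kd$.
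\end{abstract}

\section{Introduction}
\label{sec:intro}
Learning a causal graph usually takes two kinds of data. Observational samples are often plentiful, but they leave the directions of some edges open. Interventions settle those directions, and each interventional sample has a cost. Much of the theory counts the distinct interventions that are needed and treats the outcome of each one as exact. An experimenter also needs to know how many times each intervention must be repeated.

\citet{zhou2024} study this question without parametric assumptions. Once the observational distribution is known, every orientation of the edges between a target set $\bS$ and its complement predicts a distribution for the experiment $do(\bS=\bs)$. Such an orientation is called a cut configuration. Their main result (Theorem~5.5 of their paper) states that, with probability at least $1-\delta$, the true configuration has posterior at least $1-\gamma$ after
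\begin{equation}
m_{\mathrm{ZEK}}=\frac{2\beta^2}{D^2}\ln\frac{2^{(k+1)d}}{\delta}+\frac{2}{D}\ln\frac{2^{kd}(1-\gamma)(1-p^*)}{p^*\gamma}
\label{eq:zek}
\end{equation}
samples. In this formula $k$ is the size of the target, $d$ is the maximum degree, $p^*$ is the prior of the true configuration, $D$ is the smallest KL divergence between two configurations, and $\beta$ bounds the log-likelihood ratios.

Standard concentration arguments improve the factor $\beta^2/D^2$. The factor $kd$ is harder to remove. It is the logarithm of the number of candidates, which can be exponential in $k$, and for an arbitrary family of separated distributions Fano's inequality makes this cost unavoidable. Our observation is that two DAGs in a Markov equivalence class can be spliced along any set of descendants that they share. The spliced DAGs are candidates too, so they obey the same separation. This forces every large set of configurations to contain two that are very far apart. Our contributions are as follows.
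\begin{itemize}
\item We prove that at most $M^{r}$ configurations can have pairwise KL divergences at most $rD$. Here $M\le 8^{\omega}k(d+1)$, and $\omega\le d+1$ is the clique number (Lemma~\ref{lem:packing}). It follows that, for a uniform prior, the posterior concentrates after
\[
O\Big(\frac{2+\beta}{D}\Big(\omega+\ln\frac{kd}{\delta\gamma}\Big)\Big)
\]
samples, under the assumptions of \eqref{eq:zek}. Theorem~\ref{thm:main} gives explicit constants and covers every prior.
\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}). For $d\ge3$, $\delta\le1/16$ and small $D$, the worst-case number of samples needed to identify the configuration is therefore
\[
\Theta\Big(\frac{2+\beta}{D}\Big(d+\ln\frac{k}{\delta}\Big)\Big).
\]
\item We remove $\beta$ at the price of one logarithm. If $\Delta$ is the smallest squared Hellinger distance between configurations, our algorithm uses $O(\Delta^{-1}\log(2k)(\omega+\ln(kd/\delta)))$ samples. It never lists the configurations, and it runs in polynomial time on graphs with $n$ vertices and $\omega=O(\log n)$ (Theorem~\ref{thm:alg}).
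\end{itemize}

\textbf{Outline of the paper:} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:init} builds the graph structures used by both the analysis and the algorithm. Section~\ref{sec:main} states the main results. Section~\ref{sec:case} compares the bounds on an example, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the supplemental material.

\section{Related Works}
\label{sec:related}
Earlier work falls into three groups. The first assumes exact interventional information and minimizes the number of targets. Non-adaptive designs use separating systems \citep{hauser2014,shanmugam2015}, and adaptive designs can use far fewer targets \citep{choo2022}. Our bounds apply to any fixed target, so they can be combined with these designs.

The second group counts samples. \citet{greenewald2019} treat causal trees, and \citet{acharya2023} treat two variables. \citet{bello2018} obtain logarithmic sample sizes per path query, under lower bounds on individual causal effects. \citet{acharya2018} learn and test causal models up to a given distance. \citet{elahi2024} work with cut configurations and allocate interventions by a track-and-stop rule. Their optimality guarantee concerns a fixed instance as $\delta\to0$, a limit in which the number of candidates plays no role. \citet{xu2026} study the same limit for linear Gaussian models with no prior observational data. We study how the cost grows with the size of the problem at every confidence level.

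The third group analyzes posteriors. \citet{lungu2026} find exact concentration exponents for bivariate Gaussian models. The closest work is \citet{zhou2024}, whose model, posterior and assumptions we adopt. The best refinement of \eqref{eq:zek} that we know from existing theory is the textbook Hellinger union bound. For $n_{\bS}$ configurations and a uniform prior it gives $O(\Delta^{-1}\ln(n_{\bS}/(\delta\gamma)))$ samples, which can still be linear in $k$.

We borrow several tools. The passage from local packing numbers to rates goes back to \citet{lecam1973} and, for posteriors, to \citet{ghosal2000}. Martingale arguments with square roots of likelihood ratios appear in \citet{walker2004}. Decomposing a Markov equivalence class by repeatedly choosing sources underlies the counting algorithms of \citet{he2015} and \citet{wienobst2023}. Our counting induction adapts the proof of the lemma of \citet{sauer1972} and \citet{shelah1972}; see also \citet{haussler1995}. Closing a set of bags under lowest common ancestors is a standard device in kernelization \citep{fomin2012}. The balanced recursion in our algorithm comes from depth reduction for formulas and circuits \citep{brent1974,valiant1983}. The lower bound uses the secret sharing scheme of \citet{benaloh1988}.

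\section{Preliminaries}
\label{sec:prelim}
Let $\mathcal D^*$ be a causal DAG, without latent confounders, on a set $\bV$ of $n$ variables with finite ranges.

\begin{assumption}
\label{ass:obs}
The observational distribution $P$ is known, strictly positive, and Markov and faithful to $\mathcal D^*$.
\end{assumption}

The essential graph of $\mathcal D^*$ is then known. Let $G=(\bV,\mathbf E)$ consist of its undirected edges. This graph is chordal, and we do not require it to be connected. We write $d$ for its maximum degree and $\omega$ for its clique number. An ordering of $\bV$ is \emph{admissible} if the earlier $G$-neighbors of each vertex form a clique. The DAGs Markov equivalent to $\mathcal D^*$ are exactly those obtained by keeping the directed edges of the essential graph and orienting $G$ by an admissible ordering \citep{andersson1997,hauser2012}.

Fix a target $\bS\subseteq\bV$ of size $k$ and a value $\bs$. For a DAG $\mathcal D$ in the equivalence class and an outcome $\bv$ consistent with $\bs$, the truncated factorization reads
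\begin{equation}
P^{\mathcal D}_{\bs}(\bv)=P(\bv)\Big/\prod_{x\in\bS}P\big(s_x\mid \bv_{\pa_{\mathcal D}(x)}\big).
\label{eq:trunc}
\end{equation}
The \emph{cut edges} are the edges of $G$ with exactly one end in $\bS$. The \emph{configuration} of $\mathcal D$ is its orientation of the cut edges. The distribution \eqref{eq:trunc} depends only on the configuration. Indeed, two equivalent DAGs are linked by covered edge reversals that touch only edges on which they differ \citep{chickering1995}, and reversing a covered edge that is not cut leaves the denominator unchanged.

Let $n_{\bS}\le 2^{kd}$ be the number of configurations, let $P_a$ be the distribution of configuration $a$, and let $\Cs$ be the true configuration. With $h^2(P_a,P_b)=\sum_{\bv}(\sqrt{P_a(\bv)}-\sqrt{P_b(\bv)})^2$, the \emph{KL gap} and the \emph{Hellinger gap} are
\[
D=\min_{a\ne b}\KL(P_a\|P_b),\qquad \Delta=\min_{a\ne b}h^2(P_a,P_b).
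\]
We assume throughout that $n_{\bS}\ge2$ and $D>0$, as \eqref{eq:zek} also requires. The next assumption is that of \citet{zhou2024}. We use it only where stated.

\begin{assumption}
\label{ass:beta}
For all configurations $a,b$ and all $\bv$ consistent with $\bs$, we have $|\ln (P_a(\bv)/P_b(\bv))|\le\beta$.
\end{assumption}

\begin{definition}[Posterior of a Configuration]
Given positive prior probabilities $p_a$ and i.i.d.\ samples $\Data_m=(\bv_1,\dots,\bv_m)$ from $do(\bS=\bs)$, the posterior is $P(a\mid\Data_m)\propto p_a\prod_{t\le m}P_a(\bv_t)$. We write $p^*$ for the prior of $\Cs$ and set $\rho=\max_a p_a/p^*$. The uniform prior has $\rho=1$.
\end{definition}

\section{Algorithm Initializations}
\label{sec:init}
We first replace $G$ by a graph whose size does not depend on $n$. We then describe how orientations of that graph can be spliced.

\subsection{Reduced Graph}
Let $N[\bS]$ consist of $\bS$ and its $G$-neighbors. Since $G$ is chordal, it has a rooted tree decomposition whose bags are cliques. For each vertex of $N[\bS]$, mark one node whose bag contains it. Then mark the lowest common ancestor of every two marked nodes. Let $\bW$ be the union of the marked bags. The \emph{reduced graph} $H$ has vertex set $\bW$, and two vertices are adjacent in $H$ if $G$ joins them by a path with no interior vertex in $\bW$. In particular, $H$ contains every edge of $G$ that meets $\bS$.

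A walk $u_0,\dots,u_l$ in $G$ is \emph{unshielded} if $u_{i-1}$ and $u_{i+1}$ are distinct and non-adjacent for all $0<i<l$. Induced paths are unshielded. We say that $v$ lies \emph{between} $u$ and $w$ if it is an interior vertex of an unshielded walk from $u$ to $w$.

\begin{definition}[Legal Orientation]
A pair $(v,A)$ with $v\notin A$ is \emph{allowed} if $A\cup\{v\}$ is a clique of $H$ and $v$ does not lie between two vertices of $A$. An orientation $\sigma$ of $H$ is \emph{legal} if it is acyclic and $(v,\pa_\sigma(v))$ is allowed for every $v\in\bW$.
\end{definition}

\begin{lemma}
\label{lem:reduce}
The legal orientations of $H$ are exactly those induced by admissible orderings of $\bV$. The number of allowed pairs is at most
\[
M:=8^{\omega}\,|N[\bS]|\le 8^{\omega}\min\{n,\,k(d+1)\}.
\]
\end{lemma}

Every legal orientation $\sigma$ thus has a configuration, whose distribution we denote by $P_\sigma$, and every configuration arises in this way. By \eqref{eq:trunc},
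\begin{equation}
\ln P_\sigma(\bv)=\ln P(\bv)+\sum_{x\in\bS}g_x(\pa_\sigma(x);\bv).
\label{eq:additive}
\end{equation}
Here $g_x(A;\bv)=-\ln P(s_x\mid\bv_{A'})$, where $A'$ consists of the $G$-neighbors of $x$ in $A$ and the parents of $x$ in the essential graph.

\subsection{Cones and Fillings}
A subset of $\bW$ is \emph{closed} in $\sigma$ if no arc of $\sigma$ leaves it. A \emph{cone} of $\sigma$ is a nonempty closed set that is connected in $H$. A \emph{source} of a set is a member with no parent in the set. We write $\de_\sigma(v)$ for the set consisting of $v$ and its descendants, and $N_H(U)$ for the set of vertices outside $U$ with an $H$-neighbor in $U$.

\begin{definition}[Filling]
Let $U'\subseteq U\subseteq\bW$. A \emph{filling} of $(U,U')$ is an acyclic orientation $\phi$ of $H[U\setminus U']$ such that $(z,A_\phi(z))$ is allowed for every $z\in U\setminus U'$, where $A_\phi(z)=\pa_\phi(z)\cup(N_H(z)\setminus U)$.
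\end{definition}

\begin{lemma}
\label{lem:cones}
Let $\sigma$ be a legal orientation.
\begin{enumerate}
\item[(a)] The cones of $\sigma$ are the sets $\de_\sigma(v)$. The cone $U=\de_\sigma(v)$ has $v$ as its only source and satisfies $N_H(U)=\pa_\sigma(v)$. Hence it is the component of $H-\pa_\sigma(v)$ that contains $v$.
\item[(b)] Any two cones are nested or disjoint. A set is a cone if and only if it is a component of $H$, or a component of $H[U\setminus\{v\}]$ for a cone $U$ with source $v$.
\item[(c)] Let $U'\subseteq U$ be closed in $\sigma$. The restriction of $\sigma$ to $U\setminus U'$ is a filling of $(U,U')$. Replacing it by any filling $\phi$ of $(U,U')$ gives a legal orientation, in which each $z\in U\setminus U'$ has parent set $A_\phi(z)$ and all other vertices keep their parents.
\end{enumerate}
\end{lemma}

\section{Algorithm Design and Analysis}
\label{sec:main}
We start with the fact that replaces the count $2^{kd}$. It does not use Assumption~\ref{ass:beta}.

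\begin{lemma}[Packing Bound]
\label{lem:packing}
Suppose that Assumption~\ref{ass:obs} holds, and let $r\ge0$. If a set $\mathcal B$ of configurations satisfies $\KL(P_a\|P_b)\le rD$ for all $a,b\in\mathcal B$, then $|\mathcal B|\le M^{\lfloor r\rfloor}$.
\end{lemma}

The proof represents each configuration by one legal orientation. Whenever two representatives share a cone but give it different sources, splicing shows that this cone contributes at least $D$ to their divergence. A counting argument then finds, in any large family, two members with many such cones.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:obs} and~\ref{ass:beta} hold, and let $\delta,\gamma\in(0,1)$. Define
\begin{equation}
m_1=\frac{2+\beta}{D}\Big(16\ln M+2\ln\frac1\delta+\ln\frac{\rho}{\gamma}\Big),
\qquad
m_2=\frac{2(2+\beta)}{D}\ln\frac{n_{\bS}}{\delta}+\frac2D\ln\frac{\rho}{\gamma}.
\end{equation}
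With probability at least $1-\delta$, we have $P(\Cs\mid\Data_m)\ge1-\gamma$ simultaneously for all $m\ge\min\{m_1,m_2\}$.
\end{theorem}

The new bound is $m_1$, in which $\ln M=O(\omega+\ln(kd))=O(d+\ln k)$. The bound $m_2$ is a routine union bound. We include it because $m_2\le2m_{\mathrm{ZEK}}$ whenever $p^*,\gamma\le1/2$ (Appendix~\ref{app:main}). The theorem therefore loses at most a factor of two to \eqref{eq:zek} even for very unbalanced priors.

With a uniform prior and $\gamma=1/3$, the posterior mode identifies $\Cs$ from $O((2+\beta)D^{-1}(d+\ln(k/\delta)))$ samples. No estimator does better in the worst case.

\begin{theorem}
\label{thm:lower}
Let $k\ge1$, $d\ge3$, $\beta>0$, $0<\delta\le1/16$ and $0<D_0\le\tanh^2(\beta/4)/(16d)$. There is an instance with a connected undirected essential graph of maximum degree at most $d$ and a target of size at most $k$ that satisfies Assumptions~\ref{ass:obs} and~\ref{ass:beta}, has KL gap at least $D_0$, and has the following property. Any estimator that, under every configuration, identifies it with probability at least $1-\delta$ from $m$ samples of $do(\bS=\bs)$ must have
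\[
m\ge\frac{2+\beta}{576\,D_0}\Big(d+\ln\frac k\delta\Big).
\]
\end{theorem}

To recover the whole graph, we apply Theorem~\ref{thm:main} to targets that together cut every edge.

\begin{corollary}
\label{cor:graph}
Suppose that Assumption~\ref{ass:obs} holds and that every edge of $G$ is cut by one of the targets $\bS_1,\dots,\bS_p$. Suppose that each of the $p$ interventions satisfies Assumption~\ref{ass:beta} and has KL gap at least $D$. With uniform priors and at least
\[
\frac{2+\beta}{D}\Big(16\ln(8^\omega n)+2\ln\frac{2p}{\delta}\Big)
\]
samples per target, the posterior modes recover $\mathcal D^*$ with probability at least $1-\delta$.
\end{corollary}

If targets may have any size, $p=\lceil\log_2\omega\rceil$ of them suffice \citep{hauser2014}. The total is then $O((2+\beta)D^{-1}(\omega+\ln(n/\delta))\log\omega)$. In comparison, the sum of \eqref{eq:zek} over the targets is at least of order $\beta^2D^{-2}|\mathbf E|$, because $pkd\ge|\mathbf E|$.

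Two difficulties remain. The constant $\beta$ can itself grow with $k$, and storing the posterior takes $n_{\bS}$ numbers. Algorithm~\ref{alg:main} addresses both by keeping one partial solution for each entry of a small table.

For an allowed pair $(v,A)$, let $U(v,A)$ be the component of $H-A$ that contains $v$. We call these sets \emph{blocks}. A \emph{piece} is a pair $(U,U')$ in which $U$ is a block and $U'\subseteq U$ is a block or is empty. Its \emph{body} is $U\setminus U'$. Given an allowed pair $(v,A)$, put $U_0=U(v,A)$ and let $U_1,\dots,U_l$ be the components of $H[U_0\setminus\{v\}]$. The pair is a \emph{pivot} of $(U,U')$ if $v$ lies in the body, $U'\subseteq U_0\subseteq U$, and $U_1,\dots,U_l$ are blocks. Its \emph{subpieces} are
\[
(U,U_0),\quad (U_1,U_1\cap U'),\quad\dots,\quad(U_l,U_l\cap U').
\]
These are pieces, since a nonempty $U'$ is connected and so lies in one of $U_1,\dots,U_l$. Their bodies partition $U\setminus(U'\cup\{v\})$.

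Given a filling of each subpiece, their \emph{composition} orients the remaining edges of $H[U\setminus U']$ by placing $U\setminus U_0$ first, then $v$, then the rest. The composition is a filling of $(U,U')$. Indeed, it is acyclic, it gives $v$ the set $A_\phi(v)=N_H(v)\setminus U_0=A$, and it gives every other vertex the same set as its subpiece does.

\begin{algorithm}[ht]
\caption{Learning a cut configuration without enumeration}
\label{alg:main}
\KwData{Reduced graph $H$, allowed pairs, observational distribution $P$, batch size $\mu$}
\KwResult{A configuration}
Give the empty filling to each piece with an empty body\;
\For{each other piece, in order of increasing body size}{
Discard its pivots that have a discarded subpiece\;
If a pivot remains, store the composition at any one of them; otherwise discard the piece\;
}
\For{$i=1$ \KwTo $R:=2\lceil\log_2(k+1)\rceil$}{
Draw fresh samples $\bv_1,\dots,\bv_\mu$ from $do(\bS=\bs)$\;
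\For{each remaining piece with a nonempty body $Z$}{
At each remaining pivot, compose the fillings stored after round $i-1$\;
Store a composition $\phi$ with the largest score $\sum_{t\le\mu}\sum_{x\in\bS\cap Z}g_x(A_\phi(x);\bv_t)$\;
}
}
\Return{the cut edge orientations stored at the pieces $(U,\emptyset)$, for $U$ a component of $H$}
\end{algorithm}

Because each round uses fresh samples, the algorithm pays only for the comparisons that it actually makes. Because a piece may have a hole $U'$, logarithmically many rounds suffice even when the true DAG is deep.

\begin{theorem}
\label{thm:alg}
Suppose that Assumption~\ref{ass:obs} holds, and let $\delta\in(0,1)$. If $\mu\ge\frac2\Delta\ln\frac{M^4}{\delta}$, then Algorithm~\ref{alg:main} returns $\Cs$ with probability at least $1-\delta$. It therefore needs only
\[
m_3(\delta)=2\lceil\log_2(k+1)\rceil\,\Big\lceil\frac2\Delta\ln\frac{M^4}{\delta}\Big\rceil
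\]
samples. Including initialization, it performs $\mathrm{poly}(n,2^\omega,\mu)$ elementary operations and evaluations of the functions $g_x$.
\end{theorem}

The instances of Theorem~\ref{thm:lower} have $\Delta\ge D_0/(2+\beta)$, by \eqref{eq:klh} below. So they require $\Omega(\Delta^{-1}(d+\ln(k/\delta)))$ samples, and $m_3$ is optimal in the worst case up to a factor $O(\log2k)$.

Finally, when the prior describes how the true configuration was generated, both rates hold for the posterior with no dependence on $\rho$. This includes the prior used in the algorithm of \citet{zhou2024}, which is uniform over the DAGs of the equivalence class.

\begin{corollary}
\label{cor:bayes}
Suppose that Assumption~\ref{ass:obs} holds and that $\Cs$ is drawn from the prior. If $m\ge m_3(\delta\gamma/2)$, then $P(\Cs\mid\Data_m)\ge1-\gamma$ with probability at least $1-\delta$ over $\Cs$ and the data. Under Assumption~\ref{ass:beta}, the same holds if $m\ge\frac{2+\beta}{D}\big(16\ln M+2\ln\frac{4}{\delta\gamma}\big)$.
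\end{corollary}

\section{Case Study}
\label{sec:case}
We compare the bounds on an example in which every parameter can be computed. Let $G$ consist of $k\ge2$ disjoint edges $X_j-Y_j$, where $X_j$ and $Y_j$ are fair signs with correlation $\varepsilon\in(0,1/2]$. Intervene by setting every $X_j$ to $1$. A configuration is the set $a$ of indices with $X_j\to Y_j$. Under $P_a$ the $Y_j$ are independent with means $\varepsilon\mathbf 1[j\in a]$. Hence $n_{\bS}=2^k$, both gaps are $\Theta(\varepsilon^2)$, and the best value of $\beta$ is $\Theta(k\varepsilon)$. For a uniform prior and constant $\delta$ and $\gamma$, the bounds have the following orders.
\begin{center}
\begin{tabular}{cccc}
\toprule
\citet{zhou2024} & Hellinger union bound & Theorem~\ref{thm:main} & Theorem~\ref{thm:alg}\\
\midrule
$k^3/\varepsilon^2$ & $k/\varepsilon^2$ & $(1+k\varepsilon)(\ln k)/\varepsilon^2$ & $(\ln k)^2/\varepsilon^2$\\
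\bottomrule
\end{tabular}
\end{center}
Here one could test each edge separately with $O(\varepsilon^{-2}\ln k)$ samples. Theorem~\ref{thm:main} recovers this rate for $\varepsilon\le1/k$, and Theorem~\ref{thm:alg} is within a logarithm of it for every $\varepsilon$. Neither theorem relies on the independence of the edges. The example also shows that the exponent in Lemma~\ref{lem:packing} has the right order. For $t\le\sqrt k$, the sets of size $t$ have pairwise divergences $O(tD)$, and there are at least $k^{t/2}=M^{\Omega(t)}$ of them.

\section{Conclusion}
\label{sec:conclusion}
The cost of learning a cut configuration is governed by the number of possible parent sets, which can be exponentially smaller than the number of configurations. This determines the worst-case sample complexity in $k$, $d$, $\beta$, $D$ and $\delta$, in the range of Theorem~\ref{thm:lower}, and it leads to an algorithm that avoids enumeration.

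The results have limits. The lower bound concerns a fixed intervention and uses variables with large ranges, so adaptive designs or binary variables may allow better rates. We have not shown that the dependence on $\gamma$ and $\rho$ is optimal, and we do not know whether the factor $\log 2k$ in Theorem~\ref{thm:alg} is necessary. Like \eqref{eq:zek}, our bounds assume that $P$ is known and use the gap between all pairs of configurations. The constants are not optimized, and we report no experiments.

\clearpage
\appendix
\section*{Supplemental Material}

\section{Proof of Lemma~\ref{lem:reduce}}
\paragraph{Counting allowed pairs.}
Write $K_t$ for the bag at node $t$. Adding the pairwise lowest common ancestors to a set of $j$ nodes of a rooted tree adds at most $j-1$ nodes, and the result is closed under this operation. So at most $2|N[\bS]|$ nodes are marked. For a marked node $t$, let $t^+$ be its nearest marked proper ancestor, or $t$ itself if there is none.

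Consider a component of the forest of unmarked nodes. It is adjacent to at most one marked node above it. It is also adjacent to at most one marked node below it, since the lowest common ancestor of two such nodes would lie in the component. Contract each component to a single node, whose bag is the union of the adjacent marked bags. Every bag of the new tree is contained in $K_t\cup K_{t^+}$ for some marked $t$.

We check that the new tree is a tree decomposition of $H$. The old nodes containing a vertex $w\in\bW$ form a subtree that includes a marked node. So if $w$ occurs in a component, it occurs in an adjacent marked bag, and hence in the new bag of that component. The new nodes containing $w$ are thus the image of this subtree together with some neighbors of its marked nodes, and they form a connected set.

Next let $uw$ be an edge of $H$. If it is an edge of $G$, then $u$ and $w$ share an old bag and hence a new one. Otherwise they are joined by a path whose nonempty interior avoids $\bW$. The nodes whose bags meet this interior are unmarked and connected, so they lie in one component. Both $u$ and $w$ occur in that component, so they share its new bag.

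Every clique of $H$ therefore lies in one of at most $2|N[\bS]|$ sets of size at most $2\omega$. Each such set supports at most $2\omega\cdot2^{2\omega-1}=\omega4^\omega$ pairs $(v,A)$. Since $2\omega\le2^\omega$, there are at most $M$ allowed pairs.

\paragraph{Admissible orderings give legal orientations.}
Fix an admissible ordering. The latest vertex of an unshielded walk cannot occupy an interior position, because it would have two earlier non-adjacent neighbors. So every interior vertex precedes the later end of the walk. In particular, no vertex lies between two earlier vertices.

It remains to show that two distinct earlier $H$-neighbors $u,w$ of $v\in\bW$ are adjacent in $H$. Among the $G$-paths with interior outside $\bW$, take a shortest one from $u$ to $v$ and a shortest one from $w$ to $v$. Both are induced, so all their other vertices precede $v$. The two vertices next to $v$ on these paths are thus earlier $G$-neighbors of $v$, and they are equal or adjacent. Removing $v$ and joining the paths gives a walk from $u$ to $w$ with interior outside $\bW$. Hence $uw$ is an edge of $H$.

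\paragraph{Legal orientations come from admissible orderings.}
Let $\sigma$ be legal, and let $\prec$ be a topological ordering of $\sigma$. We first note the following.
\begin{quote}
$(\dagger)$ On an induced path of $G$ with both ends in $\bW$, the $\prec$-latest vertex of $\bW$ is an end.
\end{quote}
Otherwise, the nearest vertices of $\bW$ on its two sides would both be its parents in $\sigma$, and it would lie between them.

A vertex is simplicial if its neighbors form a clique. In a chordal graph, every non-simplicial vertex is an interior vertex of an induced path between two simplicial vertices \citep{farber1986}. Delete the vertices of $G$ one at a time, as follows. If the remaining graph has a simplicial vertex outside $\bW$, delete it. Otherwise all its simplicial vertices lie in $\bW$, and there is at least one. The $\prec$-latest remaining vertex of $\bW$ is then simplicial, by $(\dagger)$ and the cited result, and we delete it. The reverse of the deletion order is admissible and agrees with $\prec$ on $\bW$. \qed

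\section{Proof of Lemma~\ref{lem:cones}}
Every nonempty connected set $U$ has exactly one source. It has at least one by acyclicity. If it had two, a shortest path between them in $H[U]$ would contain a vertex with two non-adjacent parents, which is not allowed. Following parents backwards shows that every vertex of $U$ is a descendant of the source or the source itself.

(a) Each set $\de_\sigma(v)$ is closed and connected, with source $v$. Conversely, a cone $U$ with source $v$ is contained in $\de_\sigma(v)$ and is closed, so it equals $\de_\sigma(v)$. Clearly $\pa_\sigma(v)\subseteq N_H(U)$. If $u\in N_H(U)$, then $u$ is a source of the connected set $U\cup\{u\}$, because $U$ is closed. So $v$ is not a source of that set, which means that $u\in\pa_\sigma(v)$.

(b) If two cones meet, their union is a cone. Whichever of the two contains the source of the union contains the whole union. Components of $H$ are cones. If $U$ is a cone with source $v$, then $U\setminus\{v\}$ is closed, so its components are cones. Conversely, let $U'$ be a cone that is not a component of $H$. Let $U$ be the smallest cone that strictly contains it, with source $v$. Then $v\notin U'$, so $U'$ lies in a component of $H[U\setminus\{v\}]$. By the minimality of $U$, it equals that component.

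(c) Every arc of $\sigma$ between two of the sets $\bW\setminus U$, $U\setminus U'$ and $U'$ points forward in this list. Reorienting the middle set acyclically therefore creates no cycle. The parents of $z\in U\setminus U'$ outside the middle set are exactly $N_H(z)\setminus U$, and no vertex outside the middle set changes its parents. All the claims follow. \qed

\section{Proof of Lemma~\ref{lem:packing}}
Number the edges of $H$ and fix a reference direction for each. Let $w(\sigma)$ be the sum of $2^i$ over the edges $i$ that $\sigma$ orients against the reference. Distinct orientations have distinct values of $w$. The \emph{representative} of a configuration is the legal orientation that minimizes $w$ among those with that configuration. For legal $\sigma$ and $\tau$, let $c(\sigma,\tau)$ be the number of sets that are cones of both and have different sources in the two.

\paragraph{Step 1.} We show that any two representatives satisfy
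\begin{equation}
\KL(P_\sigma\|P_\tau)\ge c(\sigma,\tau)\,D.
\label{eq:conflict}
\end{equation}
For a common cone $U$, let $U'$ be the union of the common cones strictly contained in $U$, and put $Z_U=U\setminus U'$. By Lemma~\ref{lem:cones}(b), every vertex lies in a unique smallest common cone, so the sets $Z_U$ partition $\bW$.

Let $\sigma_U$ agree with $\tau$ on the edges inside $Z_U$ and with $\sigma$ elsewhere. Define $\tau_U$ with the roles exchanged. The sets $U$ and $U'$ are closed in both $\sigma$ and $\tau$. By Lemma~\ref{lem:cones}(c), $\sigma_U$ and $\tau_U$ are legal. Moreover, $\sigma_U$ has the parent sets of $\tau$ on $Z_U$ and those of $\sigma$ elsewhere. By \eqref{eq:additive},
\[
\ln\frac{P_\sigma(\bv)}{P_\tau(\bv)}
=\sum_U\sum_{x\in\bS\cap Z_U}\big[g_x(\pa_\sigma(x);\bv)-g_x(\pa_\tau(x);\bv)\big]
=\sum_U\ln\frac{P_\sigma(\bv)}{P_{\sigma_U}(\bv)}.
\]
Taking expectations under $P_\sigma$ gives
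\begin{equation}
\KL(P_\sigma\|P_\tau)=\sum_U\KL(P_\sigma\|P_{\sigma_U}).
\label{eq:klsum}
\end{equation}

Suppose that $U$ has different sources in $\sigma$ and $\tau$, and let $v$ be its source in $\tau$. No smaller common cone contains $v$, because $\de_\tau(v)=U$. So $v\in Z_U$. In $\sigma$, the vertex $v$ has a parent $u\in U$, and $u\in Z_U$ because $U'$ is closed. The edge $uv$ has the opposite direction in $\tau$. Hence $\sigma_U\ne\sigma$, and
\[
w(\sigma_U)-w(\sigma)=-\big(w(\tau_U)-w(\tau)\big)\ne0 .
\]
If $\sigma$ and $\tau$ agreed on all cut edges inside $Z_U$, then $\sigma_U$ would have the configuration of $\sigma$, and $\tau_U$ that of $\tau$. One of them would then contradict the choice of representatives. So $\sigma_U$ and $\sigma$ have different configurations, and the term of $U$ in \eqref{eq:klsum} is at least $D$. The other terms are nonnegative, which proves \eqref{eq:conflict}.

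\paragraph{Step 2.} We show that, for an integer $t\ge0$, a family of legal orientations with $c\le t$ on all pairs has at most $M^t$ members.

List all sets that are cones of some legal orientation as $U_1,\dots,U_K$, in order of non-increasing size. Encode $\sigma$ by a word of length $K$. Its $j$-th letter is the source of $U_j$ if $U_j$ is a cone of $\sigma$, and is a blank otherwise. The encoding has three properties.
\begin{itemize}
\item The word determines $\sigma$. By Lemma~\ref{lem:cones}(a), every vertex $v$ is the source of a cone $U_j$, and $\pa_\sigma(v)=N_H(U_j)$.
\item The first $j-1$ letters determine whether the $j$-th letter is blank. This is Lemma~\ref{lem:cones}(b).
\item If $q_j\ge1$ is the number of non-blank letters that can occur in position $j$, then $\sum_jq_j\le M$. Indeed, a cone $U_j$ with source $v$ is determined by the allowed pair $(v,N_H(U_j))$.
\end{itemize}
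Two words \emph{conflict} at a position if their letters there are distinct and both non-blank. Thus $c(\sigma,\tau)$ is the number of conflicts. Put $M_j=1+\sum_{i\le j}(q_i-1)$. We claim that any set $\mathcal A$ of length-$j$ prefixes of these words, with at most $t$ conflicts between any two, has $|\mathcal A|\le M_j^t$.

We use induction on $j$, for all $t$ at once. The case $j=0$ is trivial. For $j\ge1$, let $\mathcal A'$ be the set of length-$(j-1)$ prefixes of members of $\mathcal A$. Let $\mathcal A''\subseteq\mathcal A'$ consist of those with at least two extensions in $\mathcal A$. By the second property, all extensions of a member of $\mathcal A''$ end in non-blank letters. Hence
\[
|\mathcal A|\le|\mathcal A'|+(q_j-1)|\mathcal A''|.
\]
Any two members of $\mathcal A''$, equal or not, have extensions in $\mathcal A$ that conflict at position $j$. If $t=0$, it follows that $\mathcal A''$ is empty and $|\mathcal A|\le|\mathcal A'|\le1$. If $t\ge1$, any two members of $\mathcal A''$ have at most $t-1$ conflicts, and so
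\[
|\mathcal A|\le M_{j-1}^t+(q_j-1)M_{j-1}^{t-1}=M_{j-1}^{t-1}M_j\le M_j^t .
\]
This proves the claim, and Step 2 follows because $M_K\le M$.

By \eqref{eq:conflict}, the representatives of $\mathcal B$ satisfy the hypothesis of Step 2 with $t=\lfloor r\rfloor$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\paragraph{Comparing divergences.}
Under Assumption~\ref{ass:beta},
\begin{equation}
\KL(P_a\|P_b)\le(2+\beta)\,h^2(P_a,P_b).
\label{eq:klh}
\end{equation}
This inequality is known \citep{yang1998}, and we include a proof. It suffices to show that, for all $u>0$,
\[
2u^2\ln u-u^2+1\le\big(2+\max\{0,2\ln u\}\big)(u-1)^2,
\]
since we may then put $u=\sqrt{P_a/P_b}$ and take expectations under $P_b$. For $u\le1$ the inequality says that $3-4/u+1/u^2-2\ln u\ge0$. This function vanishes at $1$ and has derivative $-2(u-1)^2/u^3\le0$. For $u\ge1$ the inequality says that $2(2u-1)\ln u\le(u-1)(3u-1)$. This follows from $2\ln u\le(u-1)(u+1)/u$ and $(2u-1)(u+1)\le u(3u-1)$.

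\paragraph{A supermartingale.}
Write $P_*$ for the true interventional distribution. For $\lambda\in(0,1]$, let
\[
F_a(\lambda)=\mathbb E_{P_*}\big[(P_a/P_*)^\lambda\big],\qquad
X_m=\sum_{a\ne\Cs}\Big(\frac{p_a}{p^*}\prod_{t\le m}\frac{P_a(\bv_t)}{P_*(\bv_t)}\Big)^{\lambda}.
\]
Jensen's inequality gives $F_a(\lambda)\le1$, so $(X_m)$ is a nonnegative supermartingale. If $P(\Cs\mid\Data_m)<1-\gamma$, the posterior odds against $\Cs$ exceed $\gamma$. Since $y\mapsto y^\lambda$ is subadditive, this implies $X_m>\gamma^\lambda$. For any real $m_0\ge0$, the maximal inequality for nonnegative supermartingales, applied from time $\lceil m_0\rceil$, gives
\begin{equation}
\Pr\big[\exists\, m\ge m_0:\ P(\Cs\mid\Data_m)<1-\gamma\big]\le(\rho/\gamma)^\lambda\sum_{a\ne\Cs}F_a(\lambda)^{m_0}.
\label{eq:ville}
\end{equation}
It suffices to bound this by $\delta$ for $m_0=m_1$ and for $m_0=m_2$.

\paragraph{The bound $m_1$.}
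Put $u_a=(2+\beta)h^2(P_*,P_a)/D$. By \eqref{eq:klh}, $u_a\ge1$ for $a\ne\Cs$. Number the false configurations so that $u_1\le u_2\le\cdots$. By the triangle inequality for $h$, any two of $P_*,P_1,\dots,P_i$ have squared Hellinger distance at most $4h^2(P_*,P_i)$. By \eqref{eq:klh}, their KL divergence is at most $4u_iD$. Lemma~\ref{lem:packing} gives $i+1\le M^{4u_i}$, and so
\[
\sum_iM^{-8u_i}\le\sum_{i\ge1}(i+1)^{-2}<1 .
\]
Take $\lambda=1/2$. Since $F_i(1/2)=1-h^2(P_*,P_i)/2$, we have
\[
F_i(1/2)^{m_1}\le\exp\Big(-\frac{u_iDm_1}{2(2+\beta)}\Big)
=M^{-8u_i}\big(\delta\sqrt{\gamma/\rho}\big)^{u_i}\le M^{-8u_i}\,\delta\sqrt{\gamma/\rho}.
\]
So the right side of \eqref{eq:ville} is at most $\delta$.

\paragraph{The bound $m_2$.}
Take $\lambda=1/(2+\beta)$ and let $\psi(y)=e^{-y}-1+y$. We claim that $\psi(\lambda y)\le\frac\lambda2\psi(y)$ for $y\le\beta$. For $y\le0$, the power series gives $\psi(\lambda y)\le\lambda^2\psi(y)$, and $\lambda\le1/2$. For $0\le y\le\beta$,
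\[
\psi(\lambda y)\le\frac{\lambda^2y^2}{2}\le\frac\lambda2\cdot\frac{y^2}{2+y}\le\frac\lambda2\psi(y),
\]
where the last step is equivalent to $\tanh(y/2)\le y/2$. Now put $y=\ln(P_*/P_a)$. Under $P_*$, both $y$ and $\psi(y)$ have mean $\KL(P_*\|P_a)$. Hence
\[
F_a(\lambda)=1-\lambda\,\mathbb E y+\mathbb E\psi(\lambda y)\le1-\tfrac\lambda2\KL(P_*\|P_a)\le e^{-\lambda D/2}.
\]
The right side of \eqref{eq:ville} is then at most $(\rho/\gamma)^\lambda n_{\bS}\,e^{-\lambda Dm_2/2}=\delta$. \qed

\paragraph{Comparison with \eqref{eq:zek}.}
Assumption~\ref{ass:beta} gives $|P_a-P_b|\le\tanh(\beta/2)(P_a+P_b)$ pointwise. Hence, for $a\neq b$,
\[
2D\le\sum_{\bv}(P_a-P_b)\ln(P_a/P_b)\le2\beta\tanh(\beta/2),
\]
and so $(2+\beta)D\le2\beta^2$. The first term of $m_2$ is therefore at most twice the first term of \eqref{eq:zek}. If $p^*,\gamma\le1/2$, then $\rho\le(1-p^*)/p^*$ and $2^{kd}(1-\gamma)\ge1$. The second term of $m_2$ is then at most the second term of \eqref{eq:zek}.

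\section{Proof of Theorem~\ref{thm:lower}}
Set
\[
\theta=\tanh(\beta/4),\qquad q=\frac{32D_0}{\theta\beta},\qquad L=\max\Big\{\binom{d}{\lfloor d/2\rfloor},\,k\Big\}.
\]
Then $\ln\frac{1+\theta}{1-\theta}=\beta/2$, and $q\le2\theta/(d\beta)\le1/2$. Since $L\ge2^{d/2}$, we also have $d+\ln k\le4\ln L$. We first analyze an ideal testing problem. We then realize it as a limit of causal instances, on a clique or on a tree according to which term attains $L$.

\subsection{The Ideal Problem}
Suppose that an observation $\by$ with law $Q$ determines a label $J$, a set $\Gamma$ of configurations, and a fair sign $B$ that is independent of $(J,\Gamma)$. For each configuration $a$, define
\begin{equation}
Q_a(\by)=Q(\by)\big(1+\theta B\,\mathbf 1[a\in\Gamma]\big).
\label{eq:ideal}
\end{equation}
Suppose also that there are a set $\mathcal L$ of $L$ configurations and an event $\mathcal F$ of probability $q$, determined by $J$, with the following properties.
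\begin{enumerate}
\item[(i)] Given $\mathcal F$, the members of $\mathcal L$ belong to $\Gamma$ independently with probability $1/2$. Outside $\mathcal F$, the set $\Gamma$ contains all of $\mathcal L$ or none of it.
\item[(ii)] If $a\ne b$ are not both in $\mathcal L$, then $\Gamma$ contains exactly one of them with probability at least $1/(4d)$.
\end{enumerate}

\paragraph{The gap.}
Let $\kappa_+$ be the KL divergence of a sign with mean $\theta$ from a fair sign, and let $\kappa_-$ be the reverse divergence. Then $\kappa_++\kappa_-=\frac\theta2\ln\frac{1+\theta}{1-\theta}=\theta\beta/4$. Pinsker's inequality gives $\kappa_\pm\ge\theta^2/2$, and the $\chi^2$ bound gives $\kappa_+\le\theta^2$. We have
\[
\KL(Q_a\|Q_b)=\kappa_+\Pr[a\in\Gamma,\ b\notin\Gamma]+\kappa_-\Pr[a\notin\Gamma,\ b\in\Gamma].
\]
For distinct $a,b\in\mathcal L$ this equals $q\theta\beta/16=2D_0$. For every other pair of distinct configurations it is at least $\theta^2/(8d)\ge2D_0$.

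\paragraph{The sample size.}
Let $m_0$ be the bound claimed in the theorem. We show that an estimator with error at most $2\delta$ under every $Q_a$ needs $m\ge m_0$ samples. Put $I=q\theta^2$. For distinct $a,b\in\mathcal L$, the inequality $\sqrt{1+y}\ge1+y/2-y^2/2$ on $[-1,1]$ gives
\[
\sum_{\by}\sqrt{Q_aQ_b}=1-\frac q2\big(1-\mathbb E_Q\sqrt{1+\theta B}\big)\ge1-I/4\ge e^{-I/2}.
\]
By Le Cam's inequality, the two error probabilities of any test sum to at least $\frac12(\sum_{\by}\sqrt{Q_aQ_b})^{2m}$ \citep[Chapter~2]{tsybakov2009}. Thus $4\delta\ge\frac12e^{-mI}$. As $\delta\le1/16$, this yields
\[
mI\ge\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta\ge\ln2 .
\]
Let $\bar Q$ be the distribution that equals $Q$ on $\mathcal F$ and equals the common value of the $Q_a$, $a\in\mathcal L$, outside $\mathcal F$. Then $\KL(Q_a\|\bar Q)=q\kappa_+/2\le I/2$ for $a\in\mathcal L$. Fano's inequality gives
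\[
(1-2\delta)\ln L\le mI/2+\ln2\le 3mI/2,
\]
so $\ln L\le2mI$. Together these bounds give $d+\ln(k/\delta)\le12mI$. Finally,
\[
I=32D_0\,\theta/\beta\le32D_0\min\{1/4,\,1/\beta\}\le48D_0/(2+\beta),
\]
and therefore $m\ge m_0$.

\subsection{Realization on a Clique}
Suppose that $L=\binom{d}{j_0}$ with $j_0=\lfloor d/2\rfloor$. Let $G$ be the complete graph on $X,Y_1,\dots,Y_d$, where $X$ is binary, and use the intervention $do(X=1)$. A configuration is the set $a\subseteq[d]$ indexing the parents of $X$. Let $\mathcal L$ consist of the sets of size $j_0$.

Let $J=j_0$ with probability $q$, and call this event $\mathcal F$. Otherwise let $J$ be uniform on $\{0,\dots,d\}\setminus\{j_0\}$. The family $\Gamma$ contains all sets of size greater than $J$, no set of size less than $J$, and each set of size $J$ independently with probability $1/2$. As exceptions, it always contains $[d]$ and never contains $\emptyset$. It is closed under taking supersets, and (i) holds. For (ii), one of the two sets has a size $j\ne j_0$. The event $J=j$ has probability at least $1/(2d)$. Given this event, $\Gamma$ contains exactly one of the two sets with probability at least $1/2$.

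Draw a fair sign $B$. Independently for each $T\in\Gamma$, draw uniform signs $(\xi_{T,i})_{i\in T}$ conditioned on their product being $B$. Let $Y_i$ record $J$, $\Gamma$, and the signs $\xi_{T,i}$ for all $T\in\Gamma$ that contain $i$. Let $Q$ be the law of $(Y_1,\dots,Y_d)$, and put $\tilde Q=(1+\theta B)Q$.

If $a\in\Gamma$, then $\by_a$ determines $B$. If $a\notin\Gamma$, then $a$ contains no member of $\Gamma$, so the signs in $\by_a$ are independent of $B$ given $(J,\Gamma)$. Also, $\by_a$ reveals $(J,\Gamma)$ whenever $a\ne\emptyset$. On the support of $Q$, the marginals therefore satisfy
\[
\tilde Q(\by_a)/Q(\by_a)=1+\theta B\,\mathbf 1[a\in\Gamma].
\]

Obtain $Q^\epsilon$ and $\tilde Q^\epsilon$ by mixing $Q$ and $\tilde Q$ with weight $\epsilon$ of the uniform distribution on the product of the ranges of the $Y_i$. The ratio $\tilde Q^\epsilon/Q^\epsilon$ lies in $[1-\theta,1+\theta]$, and so does the ratio of any two corresponding marginals. With $\eta=(1-\theta)/2$, define
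\[
P(X=1,\by)=\eta\,Q^\epsilon(\by),\qquad P(X=0,\by)=\tilde Q^\epsilon(\by)-\eta\,Q^\epsilon(\by).
\]
This distribution is strictly positive, and it is Markov to $G$ because $G$ is complete. By \eqref{eq:trunc},
\[
P_a(\by)=Q^\epsilon(\by)\,\tilde Q^\epsilon(\by_a)/Q^\epsilon(\by_a).
\]
All log-likelihood ratios are at most $\beta/2$ in absolute value, and $P_a\to Q_a$ as $\epsilon\to0$.

\subsection{Realization on a Tree}
Suppose instead that $L=k$. Let $G$ be the path $Y_1-\dots-Y_k$ with a binary leaf $X_j$ attached to each $Y_j$. Its maximum degree is at most $3\le d$. Intervene by setting every $X_j$ to $1$. A DAG in the class is determined by its root. There is thus one configuration $j\in[k]$ for each root $X_j$, and one configuration $0$ for all roots on the path. Let $\mathcal L=[k]$.

Define a law $\nu$ on triples $(J,\Gamma,B)$ as follows. With probability $q$, set $J=1$ and let $\Gamma$ be a uniform subset of $[k]$. This is the event $\mathcal F$. Otherwise set $J=0$ and $\Gamma=[k]$. Let $B$ be an independent fair sign. Property (i) holds, and (ii) holds because $0$ never belongs to $\Gamma$.

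Each $Y_j=(J_j,\Gamma_j,B_j)$ ranges over the support of $\nu$. Let $Y_1\sim\nu$. Let $Y_{j+1}$ be a copy of $Y_j$ with probability $1-\epsilon$, and a fresh draw from $\nu$ otherwise. Set
\[
P(X_j=1\mid Y_j)=\tfrac12\big(1+\theta B_j\mathbf 1[j\in\Gamma_j]\big).
\]
The resulting $P$ is strictly positive and Markov to $G$, and $P(X_j=1)=1/2$. By \eqref{eq:trunc},
\[
P_0(\by)=P(\by),\qquad P_j(\by)=P(\by)\big(1+\theta B_j\mathbf 1[j\in\Gamma_j]\big).
\]
Again all log-likelihood ratios are at most $\beta/2$ in absolute value. As $\epsilon\to0$, these distributions converge to \eqref{eq:ideal}, with $Q$ the law of $k$ identical copies of one draw from $\nu$.

\subsection{Faithfulness and the Limit}
For a fixed DAG and fixed finite ranges of size at least two, the unfaithful parameters have Lebesgue measure zero \citep{meek1995}. For each $\epsilon>0$, we may therefore perturb $P$ within the Markov model so that it becomes faithful. We take the perturbation small enough that $P$ stays positive, the log-likelihood ratios stay within $\beta$, and each $P_a$ moves by at most $\epsilon$ in total variation. The essential graph is then $G$, and both assumptions hold.

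As $\epsilon\to0$, we still have $P_a\to Q_a$. We also have $\KL(P_a\|P_b)\to\KL(Q_a\|Q_b)$. Indeed, the terms with $Q(\by)>0$ converge, and each other term is at most $\beta P_a(\by)\to0$ in absolute value. Fix $\epsilon$ so small that the KL gap is at least $D_0$ and each $P_a$ is within total variation distance $\delta/m_0$ of $Q_a$. An estimator with $m<m_0$ samples and error at most $\delta$ under every $P_a$ would have error at most $2\delta$ under every $Q_a$. We have shown that this is impossible. \qed

\section{Proof of Theorem~\ref{thm:alg}}
Let $\sigma$ be a legal orientation with configuration $\Cs$. By Lemma~\ref{lem:cones}(a), its cones are blocks. Call a piece $(U,U')$ \emph{true} if $U$ is a cone of $\sigma$ and $U'$ is a cone of $\sigma$ or is empty. At most $|\bW|^2\le M^2$ true pieces have a nonempty body. Call a filling of a true piece \emph{correct} if it agrees with $\sigma$ on the cut edges inside the body.

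Let $(U,U')$ be true, and let $v$ be a vertex of its body with $U'\subseteq\de_\sigma(v)$. By Lemma~\ref{lem:cones}, $(v,\pa_\sigma(v))$ is a pivot and all its subpieces are true. We call it a \emph{true pivot}. At a true pivot, the composition of correct fillings is correct, because the remaining edges are oriented as in $\sigma$. If the body is nonempty, the source of $U$ gives a true pivot. By induction on the size of the body, no true piece and no true pivot is discarded.

\paragraph{The comparisons succeed.}
Fix a round, a true piece and one of its remaining pivots, and condition on the earlier rounds. The composition $\phi$ at this pivot is then fixed. By Lemma~\ref{lem:cones}(c), substituting $\phi$ into $\sigma$ gives a legal orientation $\sigma'$. By \eqref{eq:additive}, the score of $\phi$ minus the score of the restriction of $\sigma$ equals
\[
\sum_{t\le\mu}\ln\frac{P_{\sigma'}(\bv_t)}{P_\sigma(\bv_t)}.
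\]
If $\phi$ is correct, this is zero. Otherwise $\sigma'$ has a false configuration. Markov's inequality for the square root of the likelihood ratio then shows that the sum is nonnegative with probability at most $(1-\Delta/2)^\mu\le\delta/M^4$.

There are $R\le2k\le M$ rounds, at most $M^2$ relevant pieces, and at most $M$ pivots per piece. So, with probability at least $1-\delta$, every true piece that is offered a correct composition in a round stores a correct filling in that round. We work on this event.

\paragraph{Few rounds suffice.}
Define the \emph{weight} of a piece as the number of vertices of $\bS$ in its body, and count the initialization as round $0$. We show by induction on $j\ge0$ that every true piece of weight less than $2^j$ holds a correct filling after every round $i\ge2j$. For $j=0$, the body contains no cut edge, so every filling is correct.

Assume the claim for $j$, and let $(U,U')$ be a true piece of weight $w$, where $1\le w<2^{j+1}$. Consider the vertices $v$ of the body that satisfy
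\[
U'\subseteq\de_\sigma(v)\qquad\text{and}\qquad|\bS\cap(\de_\sigma(v)\setminus U')|>w/2 .
\]
The source of $U$ is one of them. Choose one for which $\de_\sigma(v)$ is smallest, and consider the true pivot at $v$. The subpiece $(U,U_0)$ has weight less than $w/2<2^j$. A subpiece $(U_e,U')$ with $e\ge1$ and $U'\subseteq U_e$ has weight at most $w/2$, since otherwise the source of $U_e$ would have been chosen in preference to $v$.

If $U'=\emptyset$, this accounts for all subpieces. They are correct from round $2j$ on, so $(U,\emptyset)$ is correct from round $2j+1$ on. If $U'\ne\emptyset$, the other subpieces have the form $(U_e,\emptyset)$ and weight at most $w$. By the case just treated, they are correct from round $2j+1$ on. So $(U,U')$ is correct from round $2j+2$ on, which completes the induction.

Every piece has weight at most $k<2^{R/2}$. After round $R$, the pieces $(U,\emptyset)$ for the components $U$ of $H$ are thus correct, and the algorithm returns $\Cs$.

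\paragraph{Running time.}
The tree decomposition and $H$ can be built in time polynomial in $n$. The proof of Lemma~\ref{lem:reduce} lists at most $M$ candidates for the allowed pairs. Betweenness is decided by reachability in the digraph whose nodes are the ordered edges of $G$, with an arc from $(u,v)$ to $(v,w)$ when $u$ and $w$ are distinct and non-adjacent. There are at most $M(M+1)$ pieces, each with at most $M$ pivots. A composition is formed and scored in time $\mathrm{poly}(n,M,\mu)$. Since $M\le8^\omega n$, the claim follows. \qed

\section{Proofs of Corollaries~\ref{cor:graph} and~\ref{cor:bayes}}
For Corollary~\ref{cor:graph}, apply the bound $m_1$ to each target, with $\rho=1$, $\gamma=1/4$, failure probability $\delta/p$, and $M\le8^\omega n$. By a union bound, with probability at least $1-\delta$ every true configuration has posterior at least $3/4$ and is the unique mode. These configurations orient every edge of $G$.

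For Corollary~\ref{cor:bayes}, put $\epsilon=\delta\gamma/2$. In both cases there is an estimator $\widehat{\mathsf C}$, a function of $\Data_m$, with error at most $\epsilon$ under every configuration. In the first case it is Algorithm~\ref{alg:main}. In the second it is the posterior mode for the uniform prior, by Theorem~\ref{thm:main} with failure probability $\epsilon$ and tolerance $1/4$. When $\Cs$ is drawn from the prior,
\[
\mathbb E\big[1-P(\widehat{\mathsf C}\mid\Data_m)\big]=\Pr[\widehat{\mathsf C}\ne\Cs]\le\epsilon .
\]
By Markov's inequality, $P(\widehat{\mathsf C}\mid\Data_m)\ge1-\gamma$ except with probability $\epsilon/\gamma$. Also $\widehat{\mathsf C}=\Cs$ except with probability $\epsilon$. The total failure probability is at most $\epsilon/\gamma+\epsilon\le\delta$. \qed

\end{document}
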